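# Threshold Queries Without a Common Order: One, Two, or Infinitely Many Queries per Sample

Claude

*Autonomous unpublished manuscript*

**Abstract.** The empirical CDF of an adversarial sequence in $[n]$ can be estimated from $O(\log n)$ samples with one threshold query per sample. This relies on all samples ordering the $n$ queries in the same way. We ask what happens when each sample follows one of $r$ known orders, and the algorithm is not told which. With one query per sample the problem needs $n/2$ samples, even if the only two orders are reverses of each other. With two queries per sample, $\mathrm{poly}(r,1/\varepsilon)\log n$ samples suffice for accuracy $\varepsilon$, for every $r$ and against an adaptive adversary.

This leads to a classification of all classes of yes/no responses. The number of queries per sample needed to beat linear sample complexity on every finite set of queries is one, two, or unbounded. It is one when the queries have finite width under implication, and unbounded when the class has infinite star number. Whenever it is finite, the sample complexity is $\Theta(\log n)$, and the dependence on $1/\varepsilon$ is a polynomial whose degree does not depend on the class. The main tool is a family of sums of squares that locates a sample's threshold without identifying its order.

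## 1 Introduction

A survey can often put only one or two questions to each respondent, yet it aims to report how the whole population would have answered each of $n$ questions. In general this takes about $n$ respondents. Okoroafor, Gupta, Kleinberg and Goh [OGKG23] showed that threshold questions are exponentially cheaper. If every respondent is a monotone function on $[n]$, then one query each to $O(\log(n)/\varepsilon^3)$ respondents determines their average to within $\varepsilon$ everywhere, even when an adaptive adversary chooses them.

Their model assumes that everyone ranks the questions alike. That is reasonable for prices, but doubtful in their other two applications.

1. Pass-fail tests need not have a single scale of difficulty. Students taught from different curricula will find different problems easy.
2. Reference products need not have a single scale of quality. One consumer ranks them by durability and another by weight, and two consumers may rank them in opposite orders.

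In both cases each respondent still has a threshold, but on one of several scales. This suggests a question that, to our knowledge, has not been asked: *how many queries per sample does logarithmic sample complexity require when the samples do not share an order?*

One query is not enough, even for an order and its reverse. With $r$ orders, one might expect the requirement to grow with $r$, since more queries are needed to tell the orders apart. It does not grow. *Two queries per sample suffice for any number of orders, with sample complexity $\mathrm{poly}(r,1/\varepsilon)\log n$* (Theorem 5.1). The dependence on $n$ is optimal. The best exponent of $1/\varepsilon$ that works for all $r$ lies between 3 and 6, and we do not determine it.

### 1.1 Relation to active learning and the star number

The multi-order model turns out to be universal. Take any class of yes/no responses to an infinite set of questions, and require estimation on every pool of $n$ questions. Theorem 7.1 shows that exactly one of the following holds.

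| Class | Example | One query | Any fixed $k\ge2$ queries |
|---|---|---|---|
| finite width | thresholds on a line | $\Theta(\log n)$ | $\Theta(\log n)$ |
| infinite width, finite star number | half-circles on a circle | $\Omega(n)$ | $\Theta(\log n)$ |
| infinite star number | intervals on a line | $\Omega(n)$ | $\Omega(n)$ |

Finite width means that the questions split into boundedly many chains, so the first row is the theorem of [OGKG23] applied several times. In this sense that theorem is the only one of its kind for a single query.

The star number was introduced by Hanneke and Yang [HY15], who showed that it decides whether active learning of one fixed concept achieves exponential savings. Our result gives it the same role when an adversary replaces the concept after every two queries.

The classification also extends a principle of [OGKG23], where randomization reduces a deterministic budget of about $1/\varepsilon$ queries to one. For every class, if deterministic algorithms can work with a budget independent of $n$, then randomized algorithms can work with budget two (Corollary 7.3).

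### 1.2 Techniques

The algorithm of [OGKG23] keeps multiplicative weights on $[n]$ and queries a random quantile of those weights. Each sample is sandwiched between two linear functions of its values at the quantiles, and the gap between them drives the weight update.

With several orders, linear functions cannot expose the gap. An increasing step and a decreasing step at almost the same place add up to a function that is constant except at one point. One could instead intersect the $r$ quantile partitions and test each resulting box separately, but the number of boxes can be exponential in $r$. Nor can two queries recover the distribution of the samples. The eight functions on three points are step functions of three orders, and the even-parity and odd-parity functions have the same pairwise marginals.

We therefore settle for an upper bound on that distribution. Two queries give an unbiased estimate of any quadratic polynomial in the sample. For each possible threshold we construct a sum of squares that is at least 1 on that threshold, in such a way that all of these polynomials together sum to $O(r^2\log m)$ on every sample. Here $m$ is the number of quantiles. The construction uses a dimension count and the minimax theorem. We then predict the sample by linear regression and use the sums of squares to bound the regression error at every point. This bound replaces the sandwich gap.

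### 1.3 Related work

Meister and Nietert [MN21] introduced adversarial CDF estimation from comparisons. Their uniformly random queries give sample complexity $O(n\log(n)/\varepsilon^2)$ without using monotonicity. For $r\ge2$ orders and a bounded budget, this is the best previous bound we know. The closest work is [OGKG23], from which we take the model, the weighted quantiles, and the idea of running exponential weights on an uncertainty vector.

Several recent papers study a second query. Dai, Lin and Slivkins [DLS26] show that interval queries learn a CDF from $\tilde O(\varepsilon^{-2})$ i.i.d. samples. Zuo [Zuo26] obtains near-full-information regret from two-point feedback on an ordered action space. In both papers there is one order. Ge, Halpern, Kehne and Vorobeychik [GHKV26] study what a few comparisons per voter reveal about a distribution of linear preferences. Castiglioni, Lunghi and Marchesi [CLM26] learn multivariate CDFs on a full grid from one-bit feedback on i.i.d. samples.

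Bounding the mass at a point by the least expected square of a polynomial that equals 1 there is the classical use of the Christoffel function; see [LP19]. Our contribution in Section 3 is a bound on the sum of these quantities along a chain. Section 4 uses truncation in the style of Catoni [Cat12]. The passage from finite star number to finitely many orders rests on a graph decomposition theorem of Atminas [Atm17].

## 2 Multi-Order Threshold Query Model

Fix a known class $\mathcal C$ of functions from $[n]$ to $[0,1]$, and a *query budget* $k$. Round $t$ has three steps.

1. The adversary, knowing all earlier rounds, selects a sample $v_t\in\mathcal C$.
2. The algorithm, without seeing $v_t$, simultaneously names at most $k$ points of $[n]$.
3. The algorithm learns the values of $v_t$ at those points.

Let $F_T=\frac1T\sum_{t\le T}v_t$, and let $G_T$ be the algorithm's estimate after $T$ rounds. As in [OGKG23], the algorithm has *accuracy* $\varepsilon$ and *sample complexity* $T$ if $\Pr(\|G_\tau-F_\tau\|_\infty\le\varepsilon)\ge\frac34$ for every $\tau\ge T$ and every adversary. Throughout, $0<\varepsilon<\frac12$ and $n\ge2$.

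In the *$r$-order model* we are given linear orders $\prec_1,\dots,\prec_r$ on $[n]$, and $\mathcal C$ consists of the functions that are non-decreasing in at least one of them. The case $r=1$ is the Threshold Query Model of [OGKG23]. A *step function* of an order is a $\{0,1\}$-valued function that is non-decreasing in it.

Given an order, a probability vector $a$ and an integer $K\ge2$, the *$K$-quantiles* of $a$ are the first points at which the cumulative mass reaches $1/K,\dots,(K-1)/K$. Any interval that contains no quantile has mass at most $1/K$. The quantiles, together with the maximal intervals avoiding them, partition $[n]$ into fewer than $2K$ *cells*.

### 2.1 Arbitrary Classes of Yes/No Responses

Let $Q$ be an infinite set of queries and let $\mathcal C\subseteq\{0,1\}^Q$. We assume that any two queries are distinguished by some $v\in\mathcal C$. A *pool* is a finite subset of $Q$, and restricting $\mathcal C$ to a pool gives an instance of the model above. Let $T_k(n,\varepsilon)$ be the optimal sample complexity with budget $k$ on the worst pool of size $n$.

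Write $i\le j$ if $v(i)\le v(j)$ for all $v\in\mathcal C$. The *width* of $\mathcal C$ is the supremum of the sizes of antichains in this partial order.

A *star* of size $N$ consists of queries $i_1,\dots,i_N$ and functions $v_0,\dots,v_N\in\mathcal C$ such that, among these queries, $v_l$ differs from $v_0$ exactly at $i_l$. The *star number* $\mathfrak s$ is the supremum of the sizes of stars. The queries of a star on which $v_0$ takes a given value form an antichain, so finite width implies finite star number.

Sections 3–5 construct the two-query algorithm. Section 6 gives lower bounds, and Section 7 proves the classification.

## 3 Using Squares to Detect a Threshold

Let $S$ be a set of $m\ge1$ points carrying $r$ linear orders. Each order has $m+1$ step functions on $S$, which we regard as vectors in $\mathbb R^S$ and call *patterns*. A vector arising from several orders is counted once for each, so there are $r(m+1)$ patterns.

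A *detector* for a pattern $s$ is a polynomial
$$u_s(v)=b_s+v^\top W_sv\qquad\text{with}\quad b_s\ge0,\quad W_s\succeq0,\quad u_s(s)\ge1 .$$
We want detectors whose sum is small on every pattern. We first make it small on average.

Let $\mathcal K$ be the convex hull of the matrices $zz^\top$, where $z$ is a pattern or a Euclidean unit vector. This set is compact. For $\Sigma\in\mathcal K$, let $\tau_s(\Sigma)$ be the infimum of $b_s+\operatorname{tr}(W_s\Sigma)$ over all detectors for $s$. The constant detector shows that $\tau_s(\Sigma)\le1$.

**Lemma 3.1.** Let $\Sigma\in\mathcal K$ and $N\ge1$. Among any $N+1$ patterns of the same order, some pattern $s$ has $\tau_s(\Sigma)\le16r/N$.

*Proof.* We may assume $N\ge16r$. Sort the patterns as $s_0\le s_1\le\dots\le s_N$. Choose a point $j_l$ where $s_l$ and $s_{l-1}$ differ, and let $J=\{j_1,\dots,j_N\}$. On $J$, the difference $s_l-s_{l-1}$ equals the unit vector $e_{j_l}$.

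In each of the $r$ orders, cut $J$ into $\lceil N/4r\rceil\le N/2r$ consecutive blocks of size at most $4r$. Consider the subspace of vectors that are supported on $J$ and sum to zero on every block of every order. Let $\Pi$ be the orthogonal projection onto it. There are at most $N/2$ blocks, so $\operatorname{tr}\Pi\ge N/2$.

A pattern $z$ is constant on all but at most one block of its own order. Replacing its values on that block by $\frac12$ moves it a squared distance of at most $r$ and puts it in the kernel of $\Pi$. Hence $\|\Pi z\|^2\le r$. The same bound holds for unit vectors, so $\operatorname{tr}(\Pi\Sigma\Pi)\le r$.

Put $z_j=\Pi e_j$. Then
$$\sum_{j\in J}z_j^\top\Sigma z_j\le r,\qquad \sum_{j\in J}\Pi_{jj}^2\ge\frac{(\operatorname{tr}\Pi)^2}{N}\ge\frac N4 .$$
So some $j=j_l$ has $\Pi_{jj}>0$ and $z_j^\top\Sigma z_j\le\frac{4r}{N}\Pi_{jj}^2$.

Since $\langle z_j,s_l-s_{l-1}\rangle=\Pi_{jj}$, one of $s\in\{s_{l-1},s_l\}$ has $|\langle z_j,s\rangle|\ge\Pi_{jj}/2$. The detector $u_s(v)=\langle z_j,v\rangle^2/\langle z_j,s\rangle^2$ then gives $\tau_s(\Sigma)\le16r/N$. ∎

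**Proposition 3.2.** Let $A\ge18r^2(1+\ln m)$. There are detectors $u_s$, one for each pattern, such that
$$\sum_su_s(v)\le A\ \text{ for every pattern }v,\qquad\sum_sb_s\le A,\qquad\sum_sW_s\preceq A\cdot\mathrm{Id}.$$

*Proof.* Fix $\Sigma\in\mathcal K$. By Lemma 3.1, the $(N+1)$-st largest value of $\tau_s(\Sigma)$ within one order is at most $16r/N$. Therefore
$$\sum_s\tau_s(\Sigma)\le r\Big(1+\sum_{N=1}^m\frac{16r}{N}\Big)\le17r^2(1+\ln m)<A .$$
The payoff $\sum_s\big(b_s+\operatorname{tr}(W_s\Sigma)\big)$ is affine in the family of detectors and affine in $\Sigma$. The families of detectors form a convex set, and $\mathcal K$ is compact and convex. By the minimax theorem [Sio58], one family has payoff at most $A$ for all $\Sigma\in\mathcal K$.

Taking $\Sigma=vv^\top$ for a pattern $v$ gives the first claim, and the zero pattern gives the second. Taking $\Sigma=zz^\top$ for unit vectors $z$ gives the third. ∎

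The conditions in Proposition 3.2 form a semidefinite program of size polynomial in $r$ and $m$.

## 4 Multiplicative Weights Algorithm with Certified Guesses

This section reduces estimation to a one-round task. Let $a$ be a positive probability vector on $[n]$. An *$(\varepsilon,V)$-probe* for $a$ is a randomized procedure that makes at most $k$ simultaneous queries to an unknown $v\in\mathcal C$. It returns a guess $\hat g\in\mathbb R^n$ and an error estimate $\hat d\in\mathbb R^n$. It comes with numbers $V_1,\dots,V_n$ that do not depend on $v$. Writing $g=\mathbb E\hat g$ and $d=\mathbb E\hat d$, we require for every $v\in\mathcal C$:

- **(P1)** $|v(i)-g(i)|\le d(i)$ for all $i$.
- **(P2)** $\sum_ia_id(i)\le\varepsilon$.
- **(P3)** $\mathbb E[\hat g(i)^2+\hat d(i)^2]\le V_i$ for all $i$, and $\sum_ia_iV_i\le V$.

Only the weighted average of the second moments is bounded, and the range is not bounded at all. To cope with this we truncate, using $\psi(z)=\max\{-1,\min\{1,z\}\}$. This function is odd, and
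$$e^{\psi(z)}\le1+z+z^2\qquad\text{for all real }z. \tag{1}$$

> **Algorithm 1: Multiplicative weights with probes**
>
> Initialize $\eta=\varepsilon/V$ and $w_{i,0}=1$ for $i\in[n]$. For $t=1,2,\dots,T$:
> 1. Let $a_{i,t}=w_{i,t-1}/\sum_jw_{j,t-1}$.
> 2. Run the probe for these weights on $v_t$, obtaining $\hat g_t$, $\hat d_t$ and the numbers $V_{i,t}$.
> 3. For each $i$ with $V_{i,t}>1/\eta$, reset $\hat g_t(i)=0$, $\hat d_t(i)=1$ and $V_{i,t}=1$.
> 4. Set $w_{i,t}=w_{i,t-1}\exp\big(\psi(\eta\hat d_t(i))+2\eta^2V_{i,t}\big)$.
>
> Output $G_T(i)=\frac1{\eta T}\sum_{t\le T}\psi(\eta\hat g_t(i))$, clipped to $[0,1]$.

**Theorem 4.1.** Let $\varepsilon\le\frac14$ and $V\ge1$, and suppose every positive probability vector has an $(\varepsilon,V)$-probe. Then Algorithm 1 has accuracy $10\varepsilon$ and sample complexity $\lceil3V\ln(24n)/\varepsilon^2\rceil$.

*Proof.* Let $\mathbb E_t$ denote expectation conditional on the first $t-1$ rounds and on $v_t$. The indices reset in step 3 have total weight at most $\eta V=\varepsilon$. After that step, (P1) and (P3) still hold, (P2) holds with $2\varepsilon$, and $x_{i,t}:=\eta^2V_{i,t}\le\eta\le\frac14$. Write $g_t,d_t$ for the conditional means after the reset, and note that $d_t\ge0$ by (P1).

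On $[0,\frac14]$ we have $e^{2x}\le2$ and $(1+x)e^{2x}\le1+5x$. So by (1),
$$\mathbb E_t\frac{w_{i,t}}{w_{i,t-1}}\le\big(1+\eta d_t(i)+x_{i,t}\big)e^{2x_{i,t}}\le1+2\eta d_t(i)+5x_{i,t}.$$
Averaging with the weights $a_{i,t}$ shows that the total weight grows in expectation by a factor of at most $1+4\eta\varepsilon+5\eta^2V=1+9\eta\varepsilon$ per round. Let $\Lambda=\ln(24n)$. By Markov's inequality, with probability at least $\frac78$,
$$\ln w_{i,T}\le9\eta\varepsilon T+\Lambda\qquad\text{for all }i. \tag{2}$$

Next, let $z_t$ be one of the three sequences $\hat g_t(i)$, $-\hat g_t(i)$, $-\hat d_t(i)$. By (1),
$$\mathbb E_t\exp\big(\psi(\eta z_t)-\eta\,\mathbb E_tz_t-x_{i,t}\big)\le1 .$$
Multiply over $t$, apply Markov's inequality, and take a union bound over the $3n$ sequences. With probability at least $\frac78$, every $i$ satisfies
$$\Big|\sum_t\psi(\eta\hat g_t(i))-\eta\sum_tg_t(i)\Big|\le\sum_tx_{i,t}+\Lambda,\qquad
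\eta\sum_td_t(i)\le\sum_t\psi(\eta\hat d_t(i))+\sum_tx_{i,t}+\Lambda .$$
Adding these bounds and using (P1) and (2),
$$\eta T\,|G_T(i)-F_T(i)|\le\ln w_{i,T}+2\Lambda\le9\eta\varepsilon T+3\Lambda .$$
The right side is at most $10\eta\varepsilon T$ for every $T\ge3V\Lambda/\varepsilon^2$. ∎

## 5 Randomized Algorithm Using Two Queries

**Theorem 5.1.** The $r$-order model can be solved with query budget 2, accuracy $\varepsilon$, and sample complexity
$$O\!\left(\frac{r^{18}\log^6(r/\varepsilon)}{\varepsilon^6}\,\log n\right).$$

We construct a probe for a given $a$. Write $\|f\|_a^2=\sum_ia_if(i)^2$. Choose an integer $K=O(r^5\varepsilon^{-2}\log^2(r/\varepsilon))$ such that
$$K\ge\frac{12rA^2}{\varepsilon^2},\qquad\text{where }A=18r^2(1+\ln M)\text{ and }M=2rK .$$

### 5.1 The Guess

In each order, take the cells defined by the $K$-quantiles of $a$. Let $\mathcal L$ be the span of the indicators of all these cells, so that $D:=\dim\mathcal L\le2rK$. Let $P$ be the projection onto $\mathcal L$ that is orthogonal for $\|\cdot\|_a$. The guess will have mean $Pv$.

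For an orthonormal basis $\phi_1,\dots,\phi_D$ of $\mathcal L$, put $\kappa(i,j)=\sum_l\phi_l(i)\phi_l(j)$. Then
$$Pf(i)=\sum_ja_j\kappa(i,j)f(j),\qquad\sum_ia_i\kappa(i,j)^2=\kappa(j,j),\qquad\sum_ja_j\kappa(j,j)=D .$$
In particular, the leverage scores $p_j=a_j\kappa(j,j)/D$ form a probability vector.

Let $S$ consist of the $K$-quantiles of both $a$ and $p$, in all $r$ orders. Then $m:=|S|\le M$. The next lemma says that the pattern of a step function on $S$ is enough to bound its regression error at every point of $[n]$.

**Lemma 5.2.** For each pattern $s$ on $S$ there is a function $\beta_s\ge0$ on $[n]$ with $\|\beta_s\|_a\le\varepsilon/A$ and the following property. If $v$ is a step function on $[n]$ of the same order as $s$, and $v|_S=s$, then $|v-Pv|\le\beta_s$ pointwise.

*Proof.* Work in the order of $s$. Let $I$ be the interval of $[n]$ lying after all the zeros of $s$ and before all its ones. It avoids $S$, so $a(I)\le1/K$ and $p(I)\le1/K$.

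Let $v_0$ be the step function that extends $s$ and vanishes on $I$. Every $v$ as in the statement equals $v_0+\rho$ with $0\le\rho\le\mathbf 1_I$. By Cauchy–Schwarz,
$$|P\rho(i)|\le\gamma(i):=\Big(a(I)\sum_{j\in I}a_j\kappa(i,j)^2\Big)^{1/2}.$$
So we may take $\beta_s=|v_0-Pv_0|+\mathbf 1_I+\gamma$.

The function $v_0$ is constant on every cell of its order, except possibly one cell of mass at most $1/K$. Hence $\|v_0-Pv_0\|_a^2\le1/K$. Also $\|\mathbf 1_I\|_a^2\le1/K$, and
$$\|\gamma\|_a^2=a(I)\sum_{j\in I}a_j\kappa(j,j)=a(I)\,D\,p(I)\le\frac{2r}K .$$
Therefore $\|\beta_s\|_a^2\le(2+\sqrt{2r})^2/K\le12r/K\le\varepsilon^2/A^2$. ∎

### 5.2 The Error Estimate

Take the detectors on $S$ given by Proposition 3.2, and define
$$b(i)=\sum_s\beta_s(i)\,b_s,\qquad B_i=\sum_s\beta_s(i)\,W_s .$$

> **Algorithm 2: Two-query probe**
>
> Draw $\theta$ uniformly from $[0,1]$, and convert each answer $v(j)$ to $y(j)=\mathbf 1[v(j)>\theta]$. Toss a fair coin.
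> - On heads, query $j\sim a$. Return $\hat g(i)=2\kappa(i,j)y(j)$ and $\hat d(i)=b(i)$.
> - On tails, query a uniformly random pair $(j,j')\in S^2$. Return $\hat g(i)=0$ and $\hat d(i)=b(i)+2m^2B_i(j,j')\,y(j)y(j')$.

**Proposition 5.3.** Algorithm 2 is an $(\varepsilon,8\varepsilon^2M^3)$-probe for $a$.

*Proof.* For each $\theta$, the function $y$ is a step function of one of the orders, and $\mathbb E_\theta y=v$. Properties (P1)–(P3) are preserved by averaging over $\theta$, so we may assume that $v$ is itself a step function. Then
$$g=Pv,\qquad d(i)=\sum_s\beta_s(i)\,u_s(v|_S).$$

All terms of $d(i)$ are non-negative. The term for the pattern of $v$ is at least $|v(i)-Pv(i)|$, by Lemma 5.2 and the definition of a detector. This proves (P1).

For (P2),
$$\sum_ia_id(i)\le\sum_s\|\beta_s\|_a\,u_s(v|_S)\le\frac\varepsilon A\cdot A=\varepsilon .$$

For (P3) we may take $V_i=2\kappa(i,i)+2b(i)^2+4m^2\|B_i\|_F^2$, where $\|\cdot\|_F$ is the Frobenius norm. The first term has $a$-average $2D\le2M$. For the second term, $\|b\|_a\le\sum_sb_s\|\beta_s\|_a\le\varepsilon$. For the third, note that $\operatorname{tr}(W_sW_{s'})\ge0$ because the matrices are positive semidefinite. Hence
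$$\sum_ia_i\|B_i\|_F^2=\sum_{s,s'}\Big(\sum_ia_i\beta_s(i)\beta_{s'}(i)\Big)\operatorname{tr}(W_sW_{s'})\le\frac{\varepsilon^2}{A^2}\Big\|\sum_sW_s\Big\|_F^2\le\varepsilon^2m .$$
Since $M\ge\varepsilon^{-2}$, we obtain $\sum_ia_iV_i\le2M+2\varepsilon^2+4\varepsilon^2M^3\le8\varepsilon^2M^3$. ∎

*Proof of Theorem 5.1.* Apply Proposition 5.3 and Theorem 4.1 with $\varepsilon/10$ in place of $\varepsilon$. The sample complexity is $\lceil24M^3\ln(24n)\rceil$, where $M=O(r^6\varepsilon^{-2}\log^2(r/\varepsilon))$. ∎

## 6 Lower Bounds

We first show that the second query is necessary.

**Theorem 6.1.** Suppose $\mathcal C$ contains all step functions of the usual order on $[n]$ and of its reverse. With query budget 1, the sample complexity is at least $n/2$.

*Proof.* For each $x\in[n]$ we define two adversaries, both of which toss a fresh fair coin in every round. The first plays $\mathbf 1[i\ge x]$ or $\mathbf 1[i\le x]$, so $F_T(x)=1$. The second plays $\mathbf 1[i>x]$ or $\mathbf 1[i<x]$, so $F_T(x)=0$. Against either one, the answer to any query other than $x$ is a fresh fair coin.

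Run the algorithm for $T$ rounds with fair coins as answers, and choose an $x$ that it queries with probability at most $T/n$. As long as $x$ is not queried, this run can be coupled with the runs against both adversaries. No output is within $\varepsilon$ of both 0 and 1. So the two failure probabilities sum to at least $1-T/n$, and this sum is at most $\frac12$. ∎

**Lemma 6.2.** Let $\mathcal C\subseteq\{0,1\}^{[n]}$, and consider algorithms with budget $k$ and sample complexity $T$.

(a) We have $2^{kT}\ge\frac34|\mathcal C|$.

(b) If $\mathcal C$ has a star of size $n$, then $T\ge n/2k$.

(c) If $\mathcal C$ has a star of size $n$ and the algorithm is deterministic, then $k\ge(1-2\varepsilon)n$.

*Proof.* (a) Against an adversary that repeats one function, an accurate output identifies that function. For fixed random bits there are at most $2^{kT}$ outputs. Average over a uniformly random function in $\mathcal C$.

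(b) Against the constant sequence $v_0$, some $i_l$ is queried with probability at most $kT/n$. The constant sequence $v_l$ gives the same answers until that happens. Conclude as in Theorem 6.1.

(c) Against the constant sequence $v_0$, some $i_l$ is queried in at most $kT/n$ rounds. Substitute $v_l$ in all the other rounds. No answer changes, but $F_T(i_l)$ moves by at least $1-k/n$, so $1-k/n\le2\varepsilon$. ∎

Part (a) shows that the factor $\log n$ in Theorem 5.1 is necessary. Part (b) shows that polynomial dependence on $r$ is necessary, because the zero function and the $n$ singletons are step functions of $n$ orders.

The last bound concerns the accuracy. Its proof is in Appendix A.

**Theorem 6.3.** Fix $q\ge2$. For every sufficiently large integer $L$, there are $2q$ orders on $n=L^q$ points for which budget 2 and accuracy $\varepsilon=1/(8n)$ require $\Omega(\varepsilon^{-3+1/q}/q)$ samples.

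Consequently, no upper bound of the form $C(r)\,\varepsilon^{-c}\log n$ with $c<3$ holds for all $r$.

## 7 Classification of Query Budgets

**Theorem 7.1.** Every class $\mathcal C\subseteq\{0,1\}^Q$ as in Section 2.1 satisfies exactly one of the following.

1. Its width $\omega$ is finite. Then $T_1(n,\varepsilon)=O(\omega\,\varepsilon^{-3}\log n)$.
2. Its width is infinite and its star number $\mathfrak s$ is finite. Then $T_1(n,\varepsilon)\ge n/2$, while
$$T_2(n,\varepsilon)\le C(\mathfrak s)\,\varepsilon^{-6}\log^6(1/\varepsilon)\log n ,$$
where $C(\mathfrak s)$ depends only on $\mathfrak s$.
3. Its star number is infinite. Then $T_k(n,\varepsilon)\ge n/2k$ for every $k$.

In cases 1 and 2, $T_k(n,\varepsilon)=\Omega(\log n)$ as $n\to\infty$ for every fixed $k$.

We use the following result. An induced co-matching in a bipartite graph is an induced matching in its bipartite complement.

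> **Theorem** (Atminas [Atm17, Theorem 2.1]). For every $N$ there is an integer $f(N)$ with the following property. Suppose a finite bipartite graph has no induced matching and no induced co-matching of size $N$. Then each side can be partitioned into at most $f(N)$ parts so that the graph between any two parts on opposite sides has no induced matching of size 2.

**Lemma 7.2.** Suppose $\mathfrak s<\infty$, and let $h=f(\mathfrak s+2)$. Every pool can be split into at most $h$ parts, each carrying $h$ linear orders, such that the restriction of any $v\in\mathcal C$ to any part is a step function of one of that part's orders.

*Proof.* Form the bipartite graph between the queries in the pool and the restrictions of $\mathcal C$ to the pool, joining $i$ to $v$ when $v(i)=1$. An induced matching or co-matching of size $\mathfrak s+2$ would give a star of size $\mathfrak s+1$: delete one of its queries and use that query's partner as $v_0$. So Atminas's theorem applies.

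Fix one part of the queries and one part of the functions. Since there is no induced matching of size 2 between them, the supports of these functions within these queries are nested. Nested sets are final segments of a common linear order. ∎

*Proof of Theorem 7.1.* Finite width implies finite star number, so the three cases are exclusive and exhaustive. Case 3 is Lemma 6.2(b).

*Upper bounds.* Suppose a pool is split into $h$ parts, and each part has $(\varepsilon,V)$-probes for all weights. Then the pool has $(\varepsilon,hV)$-probes. To see this, pick a part uniformly at random and run its probe with the normalized weights. Multiply the output by $h$, and return zero on the other parts. The means are unchanged, and each $V_i$ is multiplied by $h$.

In case 1, Dilworth's theorem [Dil50] splits any pool into at most $\omega$ chains. Every $v\in\mathcal C$ is monotone along each chain, and Lemma B.1 gives each chain a one-query $(\varepsilon,O(1/\varepsilon))$-probe. In case 2, use the parts from Lemma 7.2 and apply Proposition 5.3 with $r=h$. In both cases Theorem 4.1 gives the stated bound.

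*One query in case 2.* Take a very large finite antichain and apply Lemma 7.2 to it. One part contains at least a $1/h$ fraction of it. By the Erdős–Szekeres theorem [ES35], any two linear orders on $N$ points agree or are opposite on some subset of at least $\sqrt N$ points. Applying this $h-1$ times, we find incomparable queries $i_0,\dots,i_{n+1}$ that each of the part's orders lists either forwards or backwards. So every $v\in\mathcal C$ is non-decreasing or non-increasing along this list.

Fix $0\le x\le n$. Because $i_x$ and $i_{x+1}$ are incomparable, some $v$ takes the values $(1,0)$ on them, and some $v'$ takes the values $(0,1)$. Monotonicity forces $v(i_l)=\mathbf 1[l\le x]$ and $v'(i_l)=\mathbf 1[l>x]$. Thus Theorem 6.1 applies to the pool $\{i_1,\dots,i_n\}$.

*The logarithmic lower bound.* In case 2, the pool just constructed has at least $n$ distinct restrictions of $\mathcal C$. In case 1, any pool of size $n$ contains a chain of at least $n/\omega$ queries. Consecutive queries of the chain are distinguished by some function, and these functions are all different, so there are at least $n/\omega-1$ distinct restrictions. In both cases apply Lemma 6.2(a). ∎

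**Corollary 7.3.** For each fixed $\varepsilon$, the following are equivalent.

(a) The star number is finite.

(b) For some $k$, every pool has a deterministic algorithm with budget $k$ and finite sample complexity.

(c) $T_k(n,\varepsilon)=o(n)$ for some $k$.

(d) $T_2(n,\varepsilon)=O(\log n)$.

*Proof.* Theorem 7.1 shows that (a), (c) and (d) are equivalent. Lemma 6.2(c) shows that (b) implies (a). Lemma B.2 shows that (a) implies (b). ∎

## 8 Discussion and Open Problems

We have determined the smallest useful query budget for every class of yes/no responses, and the dependence on $n$ whenever that budget is finite. The dependence on $\varepsilon$ with two queries remains open: the best exponent valid for all $r$ lies between 3 and 6. We suspect that it is 3. Our guess is linear in the sample and has error of order $K^{-1/2}$, whereas the sandwich for a single order has error $1/K$. A quadratic guess might do better. We have made no effort to optimize the exponent of $r$.

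Two features of the model deserve comment. First, it matters that each sample follows a single order. A real-valued sample that averages an increasing and a decreasing function can be constant except at one point. The argument of Lemma 6.2(b) then defeats every bounded budget when $\varepsilon<\frac14$.

Second, Theorem 7.1 concerns the worst pool, and the algorithm may only ask questions from that pool. A class with infinite star number can still be tractable on a well-structured pool, as orthants on a full grid are in the stochastic setting [CLM26]. It would be interesting to characterize such pools, and to extend the classification to real-valued responses.

## A Proof of Theorem 6.3

Identify $[n]$ with $[L]^q$. For $c\in[q]$, let $\prec_c$ sort the points by their $c$-th coordinate, breaking ties arbitrarily. We use these $q$ orders and their reverses. We may assume that the algorithm queries two distinct points in every round.

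Let $\pi$ be the following distribution on step functions. Choose $c\in[q]$ and $x\in[L]$ uniformly, and return $\mathbf 1[i_c\le x]$ or its complement with equal probability. On any two distinct points, each of the four pairs of answers has probability at least $1/(2qL)$ under $\pi$. Indeed, some $(c,x)$ separates the two points, and $x=L$ gives the two constant functions.

Let $s_0\le s_1\le\dots\le s_n$ be the step functions of $\prec_1$, and let $j_l$ be the point where $s_l$ and $s_{l-1}$ differ. Define
$$\mu=\frac12\pi+\frac1{2n}\sum_{l=1}^n\delta_{s_l},\qquad\mu_l=\mu+\frac1{2n}\big(\delta_{s_{l-1}}-\delta_{s_l}\big).$$
The means of $\mu$ and $\mu_l$ at $j_l$ differ by $1/(2n)=4\varepsilon$.

A pair of queries that avoids $j_l$ has the same answer distribution under $\mu$ and $\mu_l$. For a pair that contains $j_l$, two of the four probabilities change by $1/(2n)$, and all four are at least $1/(4qL)$. Bounding KL divergence by $\chi^2$ divergence, such a round contributes at most $2qL/n^2$.

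Suppose an algorithm has sample complexity $T$. Run it for $\tau=\max\{T,16/\varepsilon^2\}$ rounds on i.i.d. samples. Under $\mu$, some $j_l$ is queried in at most $2\tau/n$ rounds in expectation. By the chain rule, the KL divergence from the transcript under $\mu$ to the transcript under $\mu_l$ is at most $4qL\tau/n^3$.

Under either distribution, Chebyshev's inequality puts $F_\tau(j_l)$ within $\varepsilon/2$ of its mean with probability at least $\frac{15}{16}$. So $G_\tau(j_l)$ is within $3\varepsilon/2$ of that mean with probability at least $\frac{11}{16}$. The two means are $4\varepsilon$ apart, so the transcripts, including the output, have total variation distance at least $\frac38$. Pinsker's inequality gives $4qL\tau/n^3\ge\frac9{32}$, that is,
$$\tau\ge\frac{9n^3}{128\,qL}.$$
For large $L$ this exceeds $16/\varepsilon^2=1024n^2$, because $q\ge2$. Hence $\tau=T$, and $T=\Omega(n^{3-1/q}/q)$. ∎

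## B Elementary Probes

The first probe is the construction of [OGKG23], restated in the terms of Section 4.

**Lemma B.1.** For a single order, every positive probability vector $a$ has a one-query $(\varepsilon,3\lceil1/\varepsilon\rceil)$-probe.

*Proof.* Let $K=\lceil1/\varepsilon\rceil$, and let $S$ be the set of $K$-quantiles of $a$. Query a uniformly random $j\in S$ and put $\hat v=|S|\,v(j)\,e_j$.

Let $\hat\ell(i)$ be the value of $\hat v$ at the last quantile $\preceq i$, or 0 if there is none. Let $\hat u(i)$ be its value at the first quantile $\succeq i$, or 1 if there is none. Return $\hat g=\hat\ell$ and $\hat d=\hat u-\hat\ell$.

Monotonicity gives (P1). The function $d$ vanishes at the quantiles. Each other cell has mass at most $1/K$, and the values of $d$ on these cells sum to at most 1. This gives (P2). Finally, $\hat\ell(i)$ and $\hat u(i)$ are non-negative with second moments at most $K$, which gives (P3). ∎

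The second probe combines an observation of [HY15] with the sample compression argument of [LW86].

**Lemma B.2.** If $\mathfrak s<\infty$, then every pool of size $n$ has a deterministic algorithm with accuracy $\varepsilon$, budget $O\big(\frac{\mathfrak s}{\varepsilon}\log\frac{\mathfrak s}{\varepsilon}\big)$, and sample complexity $O(\varepsilon^{-2}\log n)$.

*Proof.* For a set $S$ of queries and $v\in\mathcal C$, let $U(S,v)$ be the set of queries in the pool whose answers are not determined by $v|_S$. This set is disjoint from $S$.

Take a minimal $S'\subseteq S$ such that agreeing with $v$ on $S'$ forces agreement on $S$. By minimality, each $i\in S'$ has a function in $\mathcal C$ that differs from $v$, within $S'$, exactly at $i$. These functions form a star, so $|S'|\le\mathfrak s$. Thus $U(S,v)$ is determined by at most $\mathfrak s$ labelled points of $S$.

Given $a$, draw $S$ as $k\ge\mathfrak s$ independent samples from $a$. Fix $\mathfrak s$ of the $k$ positions and labels for them. If the resulting undetermined set has mass greater than $\varepsilon$, the other samples all avoid it with probability at most $e^{-\varepsilon(k-\mathfrak s)}$. There are at most $(2k)^{\mathfrak s}$ choices of positions and labels. So for some $k=O\big(\frac{\mathfrak s}{\varepsilon}\log\frac{\mathfrak s}{\varepsilon}\big)$, there is a set $S$ with $a(U(S,v))\le\varepsilon$ for all $v\in\mathcal C$.

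Query such a set $S$. Return $(\hat g(i),\hat d(i))=(0,1)$ for $i\in U(S,v)$, and $(v(i),0)$ for all other $i$. This is a deterministic $(\varepsilon,1)$-probe.

Apply Theorem 4.1 with $\varepsilon/10$ in place of $\varepsilon$. The resulting algorithm is deterministic and succeeds with probability at least $\frac34$ on each fixed sequence, so it succeeds on every sequence. ∎
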